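\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}

\numberwithin{equation}{section}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{A.\arabic{lemma}}
\theoremstyle{definition}
\newtheorem{example}[proposition]{Example}
\newcommand{\one}{\mathbf{1}}

\title{Necessary and sufficient conditions for consistent penalized likelihood estimation of isoform expression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Estimates of isoform expression from RNA-Seq can be badly distorted by a few read categories whose sampling rates are misspecified. Jiang and Salzman proposed to give each category an L1-penalized bias parameter, and proved consistency for a gene with one isoform and nonnegative biases. This paper determines when their method is consistent for any number of isoforms and any sampling rate matrix of full rank. For nonnegative biases we identify the limit of the estimator, and show that consistency is equivalent to the feasibility of a linear system. No estimator is consistent on a strictly larger set of parameters. For biases of either sign the problem is not concave, and we give a necessary and sufficient condition for all near-maximizers to be consistent. Under this condition every local maximizer obeys a finite-sample bound whose constant depends only on the sampling rate matrix, whatever the size of the biases and even when some isoforms are unexpressed. The bounds give the parametric rate in the sequencing depth, and a modified second step is as efficient as if the biased categories were known. For a broad class of gene structures we also find the threshold on the number of biased categories that the method can correct.
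\end{abstract}

\section{Introduction}

Most human genes are spliced into several transcript isoforms~\citep{Wang2008}, and RNA-Seq is the standard way to measure how much of each a sample contains. Isoforms of the same gene share much of their sequence, so their abundances have to be inferred from a statistical model of the read counts~\citep{Jiang2009,Trapnell2010,Salzman2011}. Such a model needs the rate at which each isoform produces each kind of read. Library preparation, read mapping and errors of annotation all make the assumed rates inaccurate~\citep{Hansen2010,Roberts2011}.

\citet{JS} addressed this problem by attaching a multiplicative bias parameter to each read category and penalizing its logarithm. Their one-step estimator maximizes the penalized likelihood, and their two-step estimator refits the model to the categories judged unbiased. Their main theoretical result is that the two-step estimator is consistent as the sequencing depth grows, for a gene with a single isoform, with biases constrained to be nonnegative, and with the square root of the largest count as tuning parameter. The evidence for several isoforms and for biases of either sign has been empirical, both in that paper and in the comparison with a robust negative binomial model by \citet{LiJiang}.

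Penalized case-specific parameters have been studied in other regression models~\citep{She2011,Lee2012,Liu2019}, and in linear regression the L1 penalty yields Huber's estimator. With a fixed linear design, the resistance of the L1 and Huber estimators to outliers is governed by a leverage, or null space, condition~\citep{He1990,Ellis1992,Mizera1999}. Finite-sample bounds are available in terms of the margin by which that condition holds~\citep{Flores2013,Flores2015}. These results do not cover the isoform problem, where abundances enter the mean additively but biases enter multiplicatively. The resulting loss is not convex, and it is singular where a fitted mean vanishes. It is in fact concave in any mean that is far above its count, so the restricted strong convexity used by \citet{Loh2015} to control local optima is not available globally.

This paper gives a consistency theory for the estimators of \citet{JS} with any number of isoforms. Proposition~\ref{one} treats nonnegative biases and contains their result as a special case. Propositions~\ref{two} and~\ref{nec} treat biases of either sign, through a logarithmic analogue of the null space condition. In both settings the condition is necessary as well as sufficient, and it comes with an error bound that holds at every depth and for every tuning parameter. We then obtain an efficient refit, and count the biased categories that a gene can tolerate. The main tool in the proofs is the conformal decomposition of \citet{Rockafellar1969}, which we use in the manner of the proximity theorems of \citet{Cook1986} and \citet{Hochbaum1990}.

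\section{Consistency of the penalized likelihood approach}

\subsection{The Model}\label{model}

Consider a gene with $I$ isoforms and $J$ read categories. The sampling rate matrix is $NC$, where $N$ is the sequencing depth and $C=(c_{ij})$ is a known nonnegative $I\times J$ matrix with nonzero columns $c_1,\ldots,c_J$. We assume that $C$ has rank $I$, which is needed for identifiability even in the absence of bias. Columns may be proportional, as happens when two exons belong to the same isoforms. Let $\Theta=[0,\infty)^I$, and write $\mu_j(g)=c_j^Tg$ for $g\in\mathbb R^I$. The counts are independent, with
\begin{equation}\label{poisson}
n_j\sim\mathrm{Poisson}(Nm_j),\qquad m_j=\mu_j(\theta^*)e^{b_j^*},
\end{equation}
where $\theta^*\in\Theta$ holds the true abundances and $b^*\in\mathbb R^J$ the true biases. We denote the expressed and the unbiased categories by
\[
P=\{j:m_j>0\},\qquad G=\{j:m_j=\mu_j(\theta^*)\}.
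\]

For $\lambda>0$, the penalized log-likelihood of \citet{JS} is
\begin{equation}\label{f}
f(\theta,b)=\sum_{j=1}^J\left\{n_j\ln\left(N\mu_j(\theta)e^{b_j}\right)-N\mu_j(\theta)e^{b_j}\right\}-\lambda\sum_{j=1}^J|b_j|,
\end{equation}
with $0\ln0=0$. The \emph{two-sided fit} maximizes $f$ over $\theta\in\Theta$ and $b\in\mathbb R^J$, and is the method they use in practice. The \emph{one-sided fit} adds the constraint $b\ge0$, and is the version analyzed in their consistency proof. Either fit gives a one-step estimate $(\hat\theta,\hat b)$.

For a set $B$ of categories, let $\tilde\theta_B$ be the maximizer over $\Theta$ of
\begin{equation}\label{refit}
\sum_{j\in B}\left\{n_j\ln(N\mu_j(\theta))-N\mu_j(\theta)\right\}
\end{equation}
that is closest to $\hat\theta$ in Euclidean distance. The two-step estimate is $\tilde\theta=\tilde\theta_B$ with $B=\{j:\hat b_j=0\}$. This is the original two-step estimate whenever the latter is unique, and Example~\ref{ex-tie} shows that a rule for ties is needed. When $B$ is empty the rule returns $\hat\theta$, as in \citet{LiJiang}.

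In limit statements, $N\to\infty$ through the integers while $C$, $\theta^*$ and $b^*$ stay fixed. The tuning parameter may depend on the data, and we require only that
\begin{equation}\label{tuning}
\lambda/N\to0\quad\text{a.s.}
\end{equation}
This includes the original choice $\lambda=(\max_jn_j)^{1/2}$, taken to be $1$ if all counts are zero.

\subsection{Optimization}

We first eliminate $b$. Let $\psi(r)=\min(r,\lambda)$ for the one-sided fit and $\psi(r)=\max\{-\lambda,\min(r,\lambda)\}$ for the two-sided fit. Define
\begin{equation}\label{R}
\rho(n,x)=\int_x^n\frac{\psi(n-t)}{t}\,dt\in[0,\infty],\qquad
R(\theta)=\sum_{j=1}^J\rho\left(n_j,N\mu_j(\theta)\right).
\end{equation}
Thus $R(\theta)$ is infinite exactly when some category has $n_j>0=\mu_j(\theta)$. Local optima are always understood to have finite objective value. We call $\theta\in\Theta$ \emph{stationary} if $R(\theta)<\infty$ and no feasible directional derivative of $R$ at $\theta$ is negative. With $x_j=N\mu_j(\theta)$, this means that
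\begin{equation}\label{stat}
\sum_{j=1}^Jw_j\mu_j(g)\le0\ \text{ whenever }\theta+g\in\Theta,\qquad
w_j=\begin{cases}\psi(n_j-x_j)/x_j,&x_j>0,\\-1,&x_j=0.\end{cases}
\end{equation}

\begin{proposition}\label{profile}
For either fit, $\max_bf(\theta,b)=\sum_j(n_j\ln n_j-n_j)-R(\theta)$, and $R$ attains its minimum on $\Theta$. Where $R$ is finite, the maximizing $b(\theta)$ is unique. If $(\hat\theta,\hat b)$ is a local maximizer of $f$, then $\hat b=b(\hat\theta)$ and $\hat\theta$ is a local minimizer of $R$, hence stationary. If $f$ is maximized exactly in $b$ and in $\theta$ in turn, starting from any point where it is finite, then every accumulation point of the iterates of $\theta$ is stationary.
\end{proposition}

For the one-sided fit $R$ is convex, because $\partial\rho/\partial x=\max(1-n/x,-\lambda/x)$ is nondecreasing. For the two-sided fit $\rho(n,x)$ equals $\lambda\ln x$ plus a constant when $x>n+\lambda$, so convexity is lost. We therefore state our bounds for local minimizers and stationary points $\hat\theta$, always with $\hat b=b(\hat\theta)$.

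\subsection{Statistical Properties}

All of our bounds use one constant. Let $V=\{c_1,\ldots,c_J,e_1,\ldots,e_I\}$, where the $e_i$ are the coordinate vectors. A nonzero $g\in\mathbb R^I$ is \emph{elementary} if the members of $V$ orthogonal to $g$ span a space of dimension $I-1$. Up to scaling there are finitely many such vectors. Set
\begin{equation}\label{K}
K=I\cdot\max\left\{\frac{\|g\|_\infty}{|\mu_j(g)|}:\ g\text{ elementary},\ \mu_j(g)\ne0\right\}.
\end{equation}
The maximum is a form of the circuit imbalance measure of linear programming~\citep{Ekbatani2022}, and it depends only on $C$. If $C$ is totally unimodular, meaning that all its minors are $0$ or $\pm1$, then Cramer's rule gives $K=I$.

The bounds are deterministic, and randomness enters through
\[
\varepsilon=\max_j|n_j-Nm_j|.
\]
A Poisson variable $X$ with mean $\nu$ satisfies $\Pr(|X-\nu|>\sqrt{2\nu t}+t)\le2e^{-t}$ for $t>0$~\citep[Chapter~2]{BLM}. Therefore
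\begin{equation}\label{tail}
\Pr\left(\varepsilon>\sqrt{2Nt\max\nolimits_jm_j}+t\right)\le2Je^{-t}.
\end{equation}
In particular $\varepsilon=O_P(\sqrt N)$, and taking $t=2\ln N$ shows that $\varepsilon/N\to0$ a.s.

We begin with nonnegative biases. The limit of the one-sided fit turns out to be
\begin{equation}\label{limit}
\theta^\circ=\operatorname*{argmax}\Big\{\sum_{j\in P}\ln\mu_j(\theta):\ \theta\in\Theta,\ \mu_j(\theta)\le m_j\text{ for all }j\Big\},
\end{equation}
the solution of a concave program of the kind that defines proportional fairness in networks~\citep{Kelly1997}.

\begin{proposition}\label{one}
Consider the one-sided fit, with any $\theta^*\in\Theta$ and $b^*\ge0$.
\begin{enumerate}
\item[(a)] The solution $\theta^\circ$ of \eqref{limit} is unique. For every $N$, $\lambda$ and count vector, every stationary point $\hat\theta$ and its two-step estimate $\tilde\theta$ satisfy
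\[
\|\hat\theta-\theta^\circ\|_\infty\le\frac{K(J\lambda+\varepsilon)}N,\qquad
\|\tilde\theta-\theta^\circ\|_\infty\le\frac{K(2J\lambda+\varepsilon)}N.
\]
Hence, under \eqref{tuning}, both estimators converge to $\theta^\circ$ a.s.
\item[(b)] They are consistent if and only if there are numbers $y_j\ge0$, $j\in G$, such that
\begin{equation}\label{cone}
\sum_{j\in P}\frac{c_{ij}}{\mu_j(\theta^*)}\le\sum_{j\in G}y_jc_{ij}\quad\text{for all }i,\text{ with equality when }\theta_i^*>0.
\end{equation}
\item[(c)] Among pairs $(\theta^*,b^*)$ with $b^*\ge0$, any estimator that is consistent at all pairs satisfying \eqref{cone} is inconsistent at every other pair.
\end{enumerate}
\end{proposition}

For $I=1$, condition \eqref{cone} says that at least one category is unbiased, and we recover the result of \citet{JS} together with a rate. For general $I$ it holds, for instance, if each isoform has one unbiased category that no other isoform can generate. All other categories may then be biased, and we need not know which.

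We now allow biases of either sign on a set $S$ of categories, which is unknown to the estimator. Call $\theta,\theta'\in\Theta$ \emph{comparable} if $\mu_j(\theta)$ and $\mu_j(\theta')$ vanish for the same $j$. For such a pair let
\[
d_j(\theta,\theta')=\left|\ln\frac{\mu_j(\theta')}{\mu_j(\theta)}\right|,
\]
with $d_j=0$ when both means vanish. We say that $S$ is \emph{correctable} if
\begin{equation}\label{corr}
\sum_{j\in S}d_j(\theta,\theta')<\sum_{j\notin S}d_j(\theta,\theta')\quad\text{for all comparable }\theta\ne\theta'.
\end{equation}
In words, any change in abundances must produce more total absolute log fold change outside $S$ than inside it.

There is also an infinitesimal version. Call $(\theta,g)$ \emph{admissible} if $\theta\in\Theta$, $g\ne0$, and $\mu_j(g)=0$ whenever $\mu_j(\theta)=0$. Put $u_j(\theta,g)=|\mu_j(g)|/\mu_j(\theta)$, with $0/0=0$. We say that $S$ is \emph{strictly correctable} if
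\begin{equation}\label{strict}
\sum_{j\in S}u_j(\theta,g)<\sum_{j\notin S}u_j(\theta,g)\quad\text{for all admissible }(\theta,g).
\end{equation}
This implies \eqref{corr}, since $d_j(\theta,\theta+g)=\int_0^1u_j(\theta+tg,g)\,dt$ for comparable $\theta$ and $\theta+g$.

\begin{proposition}\label{two}
Consider the two-sided fit, and let $S$ be correctable. Take any $\theta^*\in\Theta$, any $N$ and $\lambda$, and any count vector, and put $\varepsilon_S=\max_{j\notin S}|n_j-N\mu_j(\theta^*)|$. Then every local minimizer $\hat\theta$ of $R$ and its two-step estimate $\tilde\theta$ satisfy
\begin{equation}\label{bound}
\|\hat\theta-\theta^*\|_\infty\le\frac{K(\lambda+\varepsilon_S)}N,\qquad
\|\tilde\theta-\theta^*\|_\infty\le\frac{K(2\lambda+\varepsilon_S)}N.
\end{equation}
If $S$ is strictly correctable, the same holds for every stationary point. In particular, under \eqref{poisson} and \eqref{tuning}, these estimators converge to $\theta^*$ a.s.\ whenever $b^*$ vanishes outside $S$.
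\end{proposition}

The counts in $S$ do not appear in \eqref{bound}. They may be zero, may come from unannotated transcripts, or may be chosen by an adversary who has seen the other counts. The margin in \eqref{corr} does not appear either, and there is no lower bound on the abundances or on the nonzero biases. With $\lambda\le\sqrt N$ and unbiased Poisson counts outside $S$, the error is thus $O_P(N^{-1/2})$ uniformly over bounded sets of $\theta^*$ and over all such corruptions. For strictly correctable $S$, Proposition~\ref{profile} shows that exact alternating maximization reaches this accuracy from any starting point at which $f$ is finite.

Condition \eqref{corr} is also necessary. The natural scale of $R$ is $\lambda$, so we call a sequence of estimators $\theta_N$ a \emph{near-maximizer} of the penalized likelihood if $\{R(\theta_N)-\min R\}/\lambda\to0$ in probability.

\begin{proposition}\label{nec}
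Consider the two-sided fit under \eqref{poisson} and \eqref{tuning}. The set $S$ is correctable if and only if every near-maximizer is consistent for every $\theta^*\in\Theta$ and every $b^*$ vanishing outside $S$. If the inequality in \eqref{corr} is strictly reversed for some comparable pair, then there is such a $(\theta^*,b^*)$ at which every sequence of global maximizers is inconsistent, and so are the corresponding two-step estimates.
\end{proposition}

When $\lambda$ is of order $\sqrt N$ it is comparable to the Poisson noise, and the two-step estimator can discard unbiased categories at any depth (Example~\ref{ex-tie}). A wider threshold in the second step removes this loss. Thresholding and refitting is a standard device, and the bounds above supply the preliminary estimator that it needs.

\begin{proposition}\label{eff}
Assume \eqref{poisson} and \eqref{tuning}. Let $\hat\theta$ be either a stationary point of the one-sided fit, with $b^*\ge0$ and \eqref{cone} satisfied, or a local minimizer of $R$ for the two-sided fit, with $b^*$ vanishing outside a correctable set. Choose $\tau$ so that $\tau/N\to0$ and $(\lambda+\sqrt N)/\tau\to0$ in probability, and let
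\[
B=\{j:|n_j-N\mu_j(\hat\theta)|\le\tau\}.
\]
Then $\Pr(B=G)\to1$. If all $\theta_i^*>0$ and the columns $c_j$, $j\in G$, have rank $I$, then
\[
\sqrt N(\tilde\theta_B-\theta^*)\xrightarrow{d}\mathcal N(0,H^{-1}),\qquad H=\sum_{j\in G}\frac{c_jc_j^T}{\mu_j(\theta^*)}.
\]
The rank condition is automatic in the two-sided case.
\end{proposition}

Here $NH$ is the Fisher information of the unbiased categories, so asymptotically nothing is lost by not knowing them. With $\lambda=(\max_jn_j)^{1/2}$, one may take $\tau=N^{3/4}$.

Finally, we translate the conditions into counts of categories. Under uniform sampling, $c_j=\ell_j\one_{T_j}$, where $\ell_j>0$ is the effective length of category $j$ and $\one_{T_j}$ is the indicator vector of the set $T_j$ of isoforms that can generate it. We call $T_j$ the \emph{pattern} of the category, and $(\one_{T_1},\ldots,\one_{T_J})$ the incidence matrix. A pattern $T$ is \emph{essential} if $\one_T$ is not a linear combination of the vectors $\one_{T_j}$ with $T_j\subsetneq T$.

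\begin{proposition}\label{count}
For any $C$, if each isoform has more than $2s$ categories that no other isoform can generate, then every $S$ with $|S|\le s$ is strictly correctable.

Under uniform sampling, let $D$ be the smallest number of categories that share an essential pattern.
\begin{enumerate}
\item[(a)] Suppose that $I\le4$ or that the incidence matrix is totally unimodular. If $2s<D$, then every $S$ with $|S|\le s$ is strictly correctable.
\item[(b)] For any incidence matrix, if $2s>D$, then the global maximizers of the two-sided fit are inconsistent for some $\theta^*$ and some $b^*$ with at most $s$ nonzero entries.
\item[(c)] Suppose that $I\le3$ or that the incidence matrix is totally unimodular. The one-sided fit is consistent for all $\theta^*$ and all $b^*\ge0$ with at most $s$ nonzero entries if and only if $s<D$.
\end{enumerate}
\end{proposition}

Example~\ref{ex-star} shows that the limits $I\le4$ and $I\le3$ cannot be raised.

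\section{Examples}

In this section we apply the results to particular gene structures and examine their sharpness. All calculations are analytic.

\begin{example}
The second simulation of \citet{JS} uses a gene with six exons, of which the third can be skipped:
\[
C=\begin{pmatrix}1&2&1&2&3&2\\1&2&0&2&3&2\end{pmatrix}.
\]
With two isoforms and a negative bias, it lies outside their consistency result. If $S$ consists of $s\le2$ of the five shared exons, then
\[
\sum_{j\notin S}u_j-\sum_{j\in S}u_j=\frac{|g_1|}{\theta_1}+(5-2s)\frac{|g_1+g_2|}{\theta_1+\theta_2}>0
\]
for every admissible $(\theta,g)$. Every stationary point therefore satisfies \eqref{bound}, whatever happens to any two shared exons. The skipped exon is not correctable, because the other columns have rank one.
\end{example}

\begin{example}\label{ex-fail}
A single biased category can defeat the two-sided fit even when the data determine the abundances. Let $I=2$, with one column $c_1=(1,0)^T$ and $q\ge3$ copies each of $(0,1)^T$ and $(1,1)^T$. For $\theta^*=(1,2q)^T$ and $\theta'=(2,2q)^T$,
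\[
\sum_{j\ne1}d_j(\theta^*,\theta')=q\ln\left(1+\frac1{2q+1}\right)<\frac12<\ln2=d_1(\theta^*,\theta').
\]
By the proof of Proposition~\ref{nec}, a two-fold bias in the first category makes the global maximizer inconsistent, however large $q$ is. Yet the medians of $n_j/N$ in the two large groups estimate $\theta_2^*$ and $\theta_1^*+\theta_2^*$ consistently, whichever single category is biased.
\end{example}

\begin{example}\label{ex-star}
Let $I\ge3$. Give each of the patterns $\{1\},\{1,2\},\ldots,\{1,I\}$ to $D$ categories, and the pattern $\{1,\ldots,I\}$ to a set $S$ of $s$ further categories. Only the last pattern fails to be essential. Move from $\theta^*=e_1$ to $\theta'=(1-t,t,\ldots,t)^T$. The logarithms of the means in $S$ rise by a total of $s\ln\{1+(I-2)t\}$. Those with pattern $\{1\}$ fall by a total of $-D\ln(1-t)$, and the others do not change.

If $(I-2)s>D$, the rise exceeds the fall for small $t>0$, so \eqref{corr} is strictly reversed. If moreover $b^*$ is positive on $S$ and zero elsewhere, then for small $t$ the point $\theta'$ is feasible in \eqref{limit} and better than $\theta^*$. The choices $(I,D,s)=(5,5,2)$ and $(4,3,2)$ show that Proposition~\ref{count}(a) does not extend to $I=5$ and that Proposition~\ref{count}(c) does not extend to $I=4$.
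\end{example}

\begin{example}\label{ex-tie}
Take the one-sided fit with columns $(1,0)^T$, $(0,1)^T$, $(1,1)^T$, and let $\theta^*=(1,1)^T$ and $b^*=0$. If $\min(n_1,n_2)>n_3/2+2\lambda$, then $N\hat\theta_1=N\hat\theta_2=n_3/2+\lambda$ satisfies \eqref{stat}, and only the third category has $\hat b_j=0$. Every $\theta\in\Theta$ with $\theta_1+\theta_2=n_3/N$ then maximizes \eqref{refit}. For $\lambda=(\max_jn_j)^{1/2}$, the central limit theorem gives this event a positive limiting probability. With arbitrary tie-breaking, the two-step estimator can thus be inconsistent for two isoforms even when there is no bias.
\end{example}

\begin{example}
The coefficient $K$ of $\varepsilon_S$ in \eqref{bound} cannot be reduced in general. Let $J=I$, $c_1=e_1$ and $c_j=e_{j-1}+e_j$ for $j\ge2$. This matrix is totally unimodular, so $K=I$, and $S=\emptyset$ is correctable. For a positive integer $a$, let the $N\theta_i^*$ be integers larger than $Ia$, and let $n_j=N\mu_j(\theta^*)+(-1)^ja$. Then $\hat\theta_i=\theta_i^*+(-1)^iia/N$ fits every count exactly, and so minimizes $R$ for every $\lambda$. Its error is $K\varepsilon_S/N$.
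\end{example}

\section{Discussion}

Our results show that consistency depends on the gene structure and on where the biases fall, and hardly at all on the tuning parameter. Any $\lambda=o(N)$ will do, and any $\lambda=O(\sqrt N)$ gives the parametric rate. A tuning parameter of order $N$ is too large. To see this, take the one-sided fit with $C=(1,1)$, $\theta^*=1$, $b^*=(0,\beta)^T$ and $\lambda/N\to a>0$. If $0<e^\beta-1<2a$, then eventually $N\hat\theta=(n_1+n_2)/2$ satisfies \eqref{stat} with $\hat b=0$, and both estimators tend to $(1+e^\beta)/2$.

The two fits differ in how much room they leave for improvement. By Proposition~\ref{one}(c), the set of parameters at which the one-sided fit is consistent cannot be enlarged. Example~\ref{ex-fail} shows that the two-sided fit can fail where another estimator succeeds, because a weakly expressed isoform has little effect on the log means of the categories it shares with an abundant one. Bounded penalties~\citep{She2011,Liu2019} may be preferable for such genes, at the price of a harder optimization problem.

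Some questions remain. When \eqref{corr} fails only through equality, Proposition~\ref{nec} produces an inconsistent near-maximizer but does not decide the behavior of exact maximizers. Proposition~\ref{count} likewise leaves the case $2s=D$ to be checked from \eqref{corr}. Our error bounds use no distributional assumption and hold for every $I$ and $J$, but they are informative only when the unbiased counts have small relative errors. Genes with many low-count categories, or with substantial overdispersion~\citep{LiJiang}, call for an analysis that averages over categories.

\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\begin{proof}[Proof of Proposition~\ref{profile}]
Fix a category, and write $n=n_j$ and $x=N\mu_j(\theta)$. For $x>0$ its term in \eqref{f} is strictly concave in $b_j$. As in \citet{JS}, the subgradient condition gives the maximizer, which for either fit is determined by
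\begin{equation}\label{bsol}
xe^{b_j}=n-\psi(n-x).
\end{equation}
For $x=n=0$ the unique maximizer is $b_j=0$. The maximized term equals $n\ln x-x$ where $\psi(n-x)=n-x$, and equals $\pm\lambda\ln x$ plus a constant where $\psi(n-x)=\pm\lambda$. It is continuous, has derivative $\psi(n-x)/x$, and takes the value $n\ln n-n$ at $x=n$. This proves the formula for $F(\theta)=\max_bf(\theta,b)$.

The function $R:\Theta\to[0,\infty]$ is continuous, and finite in the interior of $\Theta$. Its sublevel sets are compact, because $\rho(n,x)\to\infty$ as $x\to\infty$ and no row of $C$ is zero. Hence it attains its minimum. By \eqref{bsol}, $b(\theta)$ is continuous on $\{R<\infty\}$; note that $b_j(\theta)=0$ when $n=0$ and $x\le\lambda$. At a local maximizer of $f$, concavity in $b$ gives $\hat b=b(\hat\theta)$, and continuity of $b(\cdot)$ makes $\hat\theta$ a local maximizer of $F$.

Now let $\theta^{(k+1)}$ maximize $f(\cdot,b(\theta^{(k)}))$, and let $\bar\theta$ be an accumulation point. The values $F(\theta^{(k)})$ increase to $F(\bar\theta)$. For every $\theta\in\Theta$,
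\[
f(\theta,b(\theta^{(k)}))\le F(\theta^{(k+1)})\le F(\bar\theta)=f(\bar\theta,b(\bar\theta)).
\]
Passing to the limit along a subsequence shows that $\bar\theta$ maximizes $f(\cdot,b(\bar\theta))$. By \eqref{bsol}, the derivative at $\bar\theta$ of the $j$th term of this function with respect to $x_j$ is $w_j$. Thus \eqref{stat} holds.
\end{proof}

\subsection*{Proof of consistency}

We use two lemmas. Say that $g$ \emph{conforms} to $h$ if, for every $v\in V$, the number $v^Tg$ lies in the closed interval with endpoints $0$ and $v^Th$. Since $V$ contains the coordinate vectors, we then have
\begin{equation}\label{feas}
\theta,\ \theta+h\in\Theta\quad\Longrightarrow\quad\theta+tg,\ \theta+h-tg\in\Theta\quad\text{for }0\le t\le1.
\end{equation}

\begin{lemma}\label{conf}
Let $h\in\mathbb R^I$ and $\delta\ge0$. Suppose that for every elementary $g$ conforming to $h$ there is a $j$ with $\mu_j(g)\ne0$ and $|\mu_j(h)|\le\delta$. Then $\|h\|_\infty\le K\delta$.
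\end{lemma}

\begin{proof}
We recall the decomposition of \citet{Rockafellar1969}. Consider the cone of all $g$ such that, for each $v\in V$, the number $v^Tg$ is nonnegative, zero or nonpositive according as $v^Th$ is positive, zero or negative. This polyhedral cone contains $h$ and lies in an orthant, so it is generated by its extreme rays. On an extreme ray the active constraints have rank $I-1$, so its nonzero points are elementary. By Carath\'eodory's theorem, $h$ is a sum of at most $I$ such points. For each $v$, no two summands have inner products with $v$ of opposite sign, so every summand conforms to $h$.

For a summand $g$, the index $j$ in the hypothesis gives $0<|\mu_j(g)|\le|\mu_j(h)|\le\delta$. By \eqref{K}, $\|g\|_\infty\le K\delta/I$. Adding over the summands proves the lemma.
\end{proof}

\begin{lemma}\label{refitlem}
Let $\theta_0\in\Theta$ and $r\ge0$, and suppose that $|n_j-N\mu_j(\theta_0)|\le r$ for all $j\in B$. The maximizers of \eqref{refit} form a nonempty closed convex set, and the maximizer $\bar\theta$ closest to $\theta_0$ satisfies $\|\bar\theta-\theta_0\|_\infty\le Kr/N$.
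\end{lemma}

\begin{proof}
The vectors $(\mu_j(\theta))_{j\in B}$, $\theta\in\Theta$, form a finitely generated and hence closed cone. On this cone \eqref{refit} is concave, upper semicontinuous and somewhere finite, and it tends to $-\infty$ at infinity. This gives the first assertion.

Let $g$ be elementary and conform to $h=\theta_0-\bar\theta$. If $\mu_j(g)=0$ for all $j\in B$, then $\bar\theta+g$ is a maximizer strictly closer to $\theta_0$, which is impossible. So the set $B'=\{j\in B:\mu_j(g)\ne0\}$ is nonempty. Suppose that $N|\mu_j(h)|>r$ for all $j\in B'$. Then for these $j$ the residual
\[
n_j-N\mu_j(\bar\theta)=\{n_j-N\mu_j(\theta_0)\}+N\mu_j(h)
\]
is nonzero and has the sign of $\mu_j(g)$. A small step from $\bar\theta$ along $g$ is feasible by \eqref{feas}. It moves each mean in $B'$ toward its count and leaves the other means in $B$ unchanged, so it strictly increases \eqref{refit}. This is a contradiction, and Lemma~\ref{conf} applies with $\delta=r/N$.
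\end{proof}

\begin{proof}[Proof of Proposition~\ref{one}]
(a) The feasible set in \eqref{limit} is compact and convex. It contains $\theta^*$, where the objective is finite. On this set $\mu_j=0$ for $j\notin P$, and the objective is strictly concave in $(\mu_j)_{j\in P}$. As $C$ has rank $I$, there is a unique maximizer $\theta^\circ$, and $\mu_j(\theta^\circ)>0$ exactly when $j\in P$.

Write $x_j=N\mu_j(\hat\theta)$ and $x_j^\circ=N\mu_j(\theta^\circ)$. Recall that $x_j=0$ forces $n_j=0$. Taking $g=-\hat\theta$ in \eqref{stat} therefore gives $\sum_j\psi(n_j-x_j)\ge0$. Each term is at most $\lambda$, so
\begin{equation}\label{lower}
n_j-x_j\ge\psi(n_j-x_j)\ge-(J-1)\lambda\quad\text{for all }j.
\end{equation}

Let $g$ be elementary and conform to $h=\theta^\circ-\hat\theta$. Suppose, for a contradiction, that $|x_j^\circ-x_j|>J\lambda+\varepsilon$ whenever $\mu_j(g)\ne0$. There are two cases.
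\begin{enumerate}
\item If $\mu_j(g)>0$, then $x_j<x_j^\circ-\lambda-\varepsilon\le Nm_j-\lambda-\varepsilon\le n_j-\lambda$. Hence $j\in P$ and $n_j>0$, so $x_j>0$ and $w_j=\lambda/x_j>\lambda/x_j^\circ$.
\item If $\mu_j(g)<0$, then \eqref{lower} gives $x_j^\circ<x_j-J\lambda-\varepsilon<n_j-\varepsilon\le Nm_j$. Hence $j\in P$, the $j$th constraint in \eqref{limit} is slack at $\theta^\circ$, and $w_j\le\lambda/x_j<\lambda/x_j^\circ$.
\end{enumerate}
In both cases $w_j\mu_j(g)>\lambda\mu_j(g)/x_j^\circ$. At least one $\mu_j(g)$ is nonzero, because $C$ has rank $I$. By \eqref{feas} and the second case, $\theta^\circ-tg$ is feasible in \eqref{limit} for small $t>0$, so the derivative of the objective at $\theta^\circ$ along $-g$ is nonpositive. Therefore
\[
\sum_{j=1}^Jw_j\mu_j(g)>\lambda\sum_{j\in P}\frac{\mu_j(g)}{x_j^\circ}\ge0.
\]
Since $\hat\theta+g\in\Theta$, this contradicts \eqref{stat}. Lemma~\ref{conf} now gives the bound for $\hat\theta$.

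If $\hat b_j=0$, then $n_j-x_j\le\lambda$, and so $|n_j-x_j|\le J\lambda$ by \eqref{lower}. Lemma~\ref{refitlem} gives $\|\tilde\theta-\hat\theta\|_\infty\le KJ\lambda/N$, and hence the bound for $\tilde\theta$. Convergence follows from \eqref{tuning} and \eqref{tail}.

(b) By (a), consistency is equivalent to $\theta^\circ=\theta^*$. The objective in \eqref{limit} is concave, and differentiable at the feasible point $\theta^*$. The constraints are linear, so the Karush--Kuhn--Tucker conditions are necessary and sufficient for optimality. The active constraints at $\theta^*$ are $\mu_j(\theta)\le m_j$ for $j\in G$, and $\theta_i\ge0$ for those $i$ with $\theta_i^*=0$. The conditions are therefore exactly \eqref{cone}.

(c) Suppose that $(\theta^*,b^*)$ violates \eqref{cone}, so that $\theta^\circ\ne\theta^*$. Put $b_j^\circ=\ln\{m_j/\mu_j(\theta^\circ)\}\ge0$ for $j\in P$, and $b_j^\circ=0$ otherwise. The pair $(\theta^\circ,b^\circ)$ has the same means $m_j$, and hence the same distribution of counts and the same program \eqref{limit}. By (b) it satisfies \eqref{cone}. An estimator that is consistent at this pair converges to $\theta^\circ$ under $(\theta^*,b^*)$ as well.
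\end{proof}

\begin{proof}[Proof of Proposition~\ref{two}]
Let $g$ be elementary and conform to $h=\theta^*-\hat\theta$. By Lemma~\ref{conf}, the first bound follows if we derive a contradiction from the assumption that
\[
N|\mu_j(h)|>\lambda+\varepsilon_S\quad\text{for all }j\in W=\{j\notin S:\mu_j(g)\ne0\}.
\]
Put $\theta_t=\hat\theta+tg$, which lies in $\Theta$ for $0\le t\le1$. We have $n_j-N\mu_j(\hat\theta)=\{n_j-N\mu_j(\theta^*)\}+N\mu_j(h)$. By the assumption and continuity, there is a $t_0\in(0,1)$ such that
\begin{equation}\label{sat}
\operatorname{sign}(\mu_j(g))\,\{n_j-N\mu_j(\theta_t)\}>\lambda\quad\text{for }j\in W,\ 0\le t\le t_0.
\end{equation}
Each $\mu_j(\theta_t)$ is affine and nonnegative on $[0,1]$, so it is either identically zero or positive on $(0,1)$. It follows that the points $\theta_t$, $0<t<1$, are pairwise comparable, and that $R$ is finite at each of them.

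Let $0<t<t'\le t_0$, and compare $R$ at $\theta_t$ and $\theta_{t'}$. The derivative of $\rho(n,x)$ with respect to $\ln x$ is $-\psi(n-x)$. By \eqref{sat}, the term for $j\in W$ decreases by exactly $\lambda d_j(\theta_t,\theta_{t'})$. For any other $j\notin S$ the term does not change, and $d_j=0$. Since $|\psi|\le\lambda$, the term for $j\in S$ increases by at most $\lambda d_j(\theta_t,\theta_{t'})$. Hence, by \eqref{corr},
\[
R(\theta_{t'})-R(\theta_t)\le\lambda\Big\{\sum_{j\in S}d_j(\theta_t,\theta_{t'})-\sum_{j\notin S}d_j(\theta_t,\theta_{t'})\Big\}<0.
\]
Thus $R(\theta_t)$ is strictly decreasing on $(0,t_0]$ and continuous at $0$. So $\hat\theta$ is not a local minimizer, which is the required contradiction.

Now suppose that $S$ is strictly correctable and that $\hat\theta$ is only stationary. We first check that $(\hat\theta,g)$ is admissible. For $j\in W$ we have $\mu_j(\hat\theta)>0$, since otherwise $n_j=0$ and \eqref{sat} would fail at $t=0$. Consequently $\sum_{j\notin S}d_j(\theta_t,\theta_{t_0})$ stays bounded as $t\downarrow0$. If some $j\in S$ had $\mu_j(\hat\theta)=0$ and $\mu_j(g)\ne0$, then $d_j(\theta_t,\theta_{t_0})=\ln(t_0/t)$ would tend to infinity, contrary to \eqref{corr}. So the pair is admissible, and \eqref{sat} and \eqref{strict} give
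\[
N\sum_{j=1}^Jw_j\mu_j(g)\ge\lambda\Big\{\sum_{j\notin S}u_j(\hat\theta,g)-\sum_{j\in S}u_j(\hat\theta,g)\Big\}>0.
\]
This contradicts \eqref{stat}.

For the two-sided fit, $\hat b_j=0$ implies $|n_j-N\mu_j(\hat\theta)|\le\lambda$. With no condition on $S$, Lemma~\ref{refitlem} therefore gives
\begin{equation}\label{close}
\|\tilde\theta-\hat\theta\|_\infty\le K\lambda/N,
\end{equation}
and the second bound follows. Finally, if $b^*$ vanishes outside $S$, then $\varepsilon_S\le\varepsilon$, which gives the convergence.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{nec}]
The integrand in \eqref{R} has absolute value at most $\lambda/t$, with equality unless $|n-t|<\lambda$. For $n>\lambda$ and all $x>0$, this gives
\[
0\le|\ln(x/n)|-\rho(n,x)/\lambda\le-\ln(1-\lambda/n).
\]
Define
\[
L(\theta)=\sum_{j\in P}\left|\ln\frac{\mu_j(\theta)}{m_j}\right|,\qquad
Z_N(\theta)=\frac1\lambda\sum_{j\notin P}\rho(0,N\mu_j(\theta))\ge0.
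\]
Almost surely, $n_j/N\to m_j$ for all $j$, and $n_j=0$ for $j\notin P$. Hence, almost surely,
\begin{equation}\label{approx}
R(\theta)/\lambda=L(\theta)+Z_N(\theta)+o(1)\quad\text{uniformly in }\theta\in\Theta,
\end{equation}
where for large $N$ the two sides are infinite at the same points. Note that $Z_N(\theta)=0$ if $\theta$ is comparable with $\theta^*$.

Suppose that $S$ is correctable, that $b^*$ vanishes outside $S$, and that $\theta_N$ is a near-maximizer. Every subsequence has a further subsequence along which, almost surely,
\[
L(\theta_N)+Z_N(\theta_N)\le L(\theta^*)+o(1).
\]
Along it, $\mu_j(\theta_N)$ stays away from $0$ and $\infty$ for $j\in P$. For $j\notin P$, the inequality $\rho(0,x)\ge\lambda\ln(x/\lambda)$ gives $\mu_j(\theta_N)=O(\lambda/N)\to0$. So $\theta_N$ is bounded, and each accumulation point $\theta'$ is comparable with $\theta^*$ and has $L(\theta')\le L(\theta^*)$. By the triangle inequality,
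\[
0\ge L(\theta')-L(\theta^*)\ge\sum_{j\notin S}d_j(\theta^*,\theta')-\sum_{j\in S}d_j(\theta^*,\theta').
\]
Condition \eqref{corr} forces $\theta'=\theta^*$. Hence $\theta_N\to\theta^*$ in probability.

Conversely, suppose that \eqref{corr} fails for comparable points $\theta^*\ne\theta'$. Put $b_j^*=\ln\{\mu_j(\theta')/\mu_j(\theta^*)\}$ for those $j\in S$ with $\mu_j(\theta^*)>0$, and $b_j^*=0$ otherwise. Then
\[
L(\theta')=\sum_{j\notin S}d_j(\theta^*,\theta')\le\sum_{j\in S}d_j(\theta^*,\theta')=L(\theta^*).
\]
Take any sequence $\hat\theta$ of global minimizers of $R$. If it is inconsistent, it is itself an inconsistent near-maximizer. If it is consistent, then \eqref{approx} and the continuity of $L$ at $\theta^*$ give
\[
0\le\{R(\theta')-\min R\}/\lambda\le L(\theta')-L(\theta^*)+o_P(1).
\]
The constant sequence $\theta'$ is then an inconsistent near-maximizer. If $L(\theta')<L(\theta^*)$, the last display is impossible, so $\hat\theta$ must be inconsistent. By \eqref{close}, so is $\tilde\theta$.
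\end{proof}

\subsection*{Proof of efficiency}

\begin{proof}[Proof of Proposition~\ref{eff}]
In both cases $N\|\hat\theta-\theta^*\|_\infty\le K(J\lambda+\varepsilon)=o_P(\tau)$. Therefore
\[
n_j-N\mu_j(\hat\theta)=N\{m_j-\mu_j(\theta^*)\}+o_P(\tau).
\]
The leading term is zero for $j\in G$ and a fixed nonzero multiple of $N$ otherwise. Since $\tau=o_P(N)$, we obtain $\Pr(B=G)\to1$.

Under the additional assumptions, with probability tending to one all counts are positive, and \eqref{refit} with $B=G$ has a unique maximizer $\bar\theta$ by strict concavity. Lemma~\ref{refitlem} with $\theta_0=\theta^*$ gives $\|\bar\theta-\theta^*\|_\infty\le K\varepsilon/N$. So with probability tending to one, $\bar\theta$ equals $\tilde\theta_B$ and lies in the interior of $\Theta$. Its score equation can be written as
\[
\Big\{\sum_{j\in G}\frac{c_jc_j^T}{\mu_j(\bar\theta)}\Big\}\sqrt N(\bar\theta-\theta^*)
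=\sum_{j\in G}\frac{c_j}{\mu_j(\bar\theta)}\,\frac{n_j-N\mu_j(\theta^*)}{\sqrt N}.
\]
The matrix on the left tends to $H$ in probability. The right side tends in distribution to $\mathcal N(0,H)$ by the central limit theorem and Slutsky's lemma, and the stated limit follows.

Finally, let $S$ be correctable, and suppose that some $g\ne0$ is orthogonal to all $c_j$ with $j\notin S$. For interior $\theta$ and small $t>0$, the right side of \eqref{corr} vanishes at the pair $\theta$, $\theta+tg$, which is impossible. Since $G$ contains every $j\notin S$, the rank condition holds in the two-sided case.
\end{proof}

\subsection*{Proof of the counting criteria}

\begin{lemma}\label{basis}
Let $E$ be a set of pairwise nonproportional nonnegative vectors, each of which is a positive multiple of at least $D\ge1$ columns of $C$. Let $\gamma\ge1$. Suppose that every column can be written as $c_j=\sum_{v\in E}\alpha_{jv}v$, where $|\alpha_{jv}|v\le\gamma c_j$ coordinatewise for each $v$.
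\begin{enumerate}
\item[(i)] If $\max(2,\gamma)|S|<D$, then $S$ is strictly correctable.
\item[(ii)] If $b^*\ge0$ has at most $s$ nonzero entries and $\gamma s<D$, then $\theta^\circ=\theta^*$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $A$ index the columns that are proportional to a member of $E$, and fix an admissible $(\theta,g)$. For $v\in E$, let $u_v$ be the common value of $u_j=u_j(\theta,g)$ over the columns proportional to $v$, so that $|v^Tg|=u_v\,v^T\theta$. Since $E$ spans $\mathbb R^I$, the sum $U=\sum_{v\in E}u_v$ is positive. For every $j$,
\[
|\mu_j(g)|\le\sum_{v\in E}u_v|\alpha_{jv}|\,v^T\theta\le\gamma U\mu_j(\theta).
\]
Thus $u_j\le\gamma U$ for all $j$. Also $u_j\le U$ for $j\in A$, and $\sum_{j\in A}u_j\ge DU$. Part (i) follows from
\[
\sum_{j\notin S}u_j-\sum_{j\in S}u_j\ge\sum_{j\in A}u_j-2\sum_{j\in S\cap A}u_j-\sum_{j\in S\setminus A}u_j\ge\{D-\max(2,\gamma)|S|\}U.
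\]

For (ii), suppose that $g=\theta^\circ-\theta^*\ne0$. Feasibility of $\theta^\circ$ shows that $(\theta^*,g)$ is admissible and that $\mu_j(g)\le0$ whenever $b_j^*=0$. As $s<D$, each $v\in E$ is proportional to a column with $b_j^*=0$, so $\mu_j(g)\le0$ for all $j\in A$. At most $s$ other indices have $\mu_j(g)>0$. The derivative of the objective in \eqref{limit} at $\theta^*$ along $g$ is therefore at most $(\gamma s-D)U<0$. By concavity, $\theta^\circ$ has a smaller objective value than $\theta^*$, a contradiction.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{count}]
The first assertion is Lemma~\ref{basis}(i) with $E=\{e_1,\ldots,e_I\}$, $\gamma=1$ and $D=2s+1$.

Under uniform sampling, let $E$ consist of the vectors $\one_T$ for essential $T$. By induction on $|T|$, the indicator of any pattern $T$ is a linear combination of indicators of essential patterns contained in $T$. Choose such a representation using $r\le I$ linearly independent vectors. They vanish outside $T$, so on some $r$ coordinates within $T$ they form a nonsingular $0$--$1$ matrix $M$. By Cramer's rule each coefficient equals $\det M'/\det M$, where $M'$ is $M$ with one column replaced by the restriction of $\one_T$, a column of ones. Note that $|\det M|\ge1$.

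If the incidence matrix is totally unimodular, then $|\det M'|\le1$. In general, subtract the first row of $M'$ from the other rows, expand along the former column of ones, and change the signs of columns as needed. This shows that $|\det M'|$ is the absolute determinant of a $0$--$1$ matrix of order $r-1$. Such a determinant is at most $1$ for order at most two, and at most $2$ for order three. Lemma~\ref{basis} thus applies with $\gamma=1$ in the totally unimodular case and when $I\le3$, and with $\gamma=2$ when $I=4$. This proves (a) and, by Proposition~\ref{one}(a), the sufficiency in (c).

For the remaining claims, let $T$ be an essential pattern with exactly $D$ categories. Let $g$ be the component of $\one_T$ orthogonal to all $\one_{T_j}$ with $T_j\subsetneq T$, multiplied by a positive constant so that $\|g\|_\infty<1$. Then $g$ vanishes outside $T$, and $\one_T^Tg>0$. Let $\theta_i^*=1$ for $i\in T$ and $\theta_i^*=Q$ for $i\notin T$, where $Q$ is large.

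The quantity $d_j(\theta^*,\theta^*+g)$ is zero if $T_j\subsetneq T$, equals $\ln(1+\one_T^Tg/|T|)>0$ if $T_j=T$, and is $O(1/Q)$ otherwise. If $2s>D$, let $S$ consist of $\min(s,D)>D/2$ categories with pattern $T$. For large $Q$ the inequality in \eqref{corr} is strictly reversed, and Proposition~\ref{nec} gives (b).

If $s\ge D$, let $b_j^*=1$ when $T_j=T$ and $b_j^*=0$ otherwise. Let $g'$ agree with $g$ on $T$ and have all its other coordinates equal to $-I$. Then $\mu_j(g')=0$ if $T_j\subsetneq T$, and $\mu_j(g')<0$ if $T_j\not\subseteq T$. The constraints in \eqref{limit} with $T_j=T$ are slack at $\theta^*$, so $\theta^*+tg'$ is feasible for small $t>0$. The derivative of the objective in this direction is $D\,\one_T^Tg/|T|+O(1/Q)$, which is positive for large $Q$. Hence $\theta^\circ\ne\theta^*$, and Proposition~\ref{one}(a) completes the proof of (c).
\end{proof}

\end{document}
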